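\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Trees}{\mathcal{T}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\prob}[1]{\langle #1\rangle}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\Num}{\mathsf{Num}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Test}{\mathsf{Test}}
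\newcommand{\Search}{\mathsf{Search}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Lp}{\mathit{Loop}}
\newcommand{\Pth}{\mathit{Path}}
\newcommand{\hE}{\mathsf{E}}
\newcommand{\hU}{\mathsf{U}}

\title{A Trichotomy for Coinductive\\ Higher-order Constrained Horn Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jochems introduced coinductive higher-order constrained Horn clauses (HoCHC) and asked whether their solvability is semi-decidable over a (semi-)decidable background theory. We answer this question, under the monotone interpretation, for every background structure and every constraint language that contains the equations. If satisfiability of conjunctions of constraints is decidable, then solvability is decidable, $\Pi^0_1$-complete, or $\Sigma^1_1$-hard. Under the same assumption, it is semi-decidable exactly when every solvable problem can be solved with finitely many individuals, and it lies in $\Pi^0_1$ exactly when every unsolvable problem is refuted by a finite unfolding. The background need not provide arithmetic, negation or disequality. The trichotomy fails for first-order clauses, where every computably enumerable Turing degree occurs. For first-order constraints over the finite and infinite trees of a finite alphabet with a constant and a non-constant symbol, solvability is $\Pi^0_1$-complete if all constraints are topologically closed and $\Sigma^1_1$-complete otherwise.
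\end{abstract}

\section{Introduction}

The higher-order constrained Horn clauses (HoCHC) of Cathcart Burn, Ong and Ramsay~\cite{BOR} separate a verification problem into a higher-order logic program and a first-order background theory. Their main algorithmic property is uniform in the background: if the theory is semi-decidable, one can semi-decide whether a goal holds in the least model of a program~\cite{PRO,OW}.

Jochems~\cite{Joc} proposed a coinductive variant, in which a problem is \emph{solvable} when its goal holds in the greatest model. He reduced equivalence of higher-order recursion schemes (HoRS) to solvability over Maher's theory of trees~\cite{Mah}, and left open whether solvability is semi-decidable over a (semi-)decidable theory. Xiao and Sun~\cite{XS} have since proved HoRS equivalence $\Pi^0_1$-complete, so the answer for trees is negative even on the image of the reduction. The general question remains. Which backgrounds admit a complete procedure for solvability, which admit one for unsolvability, and how hard are the others?

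Two simple procedures are always sound. To establish solvability, search for a finite set of individuals over which the problem is already solvable. This resembles loop detection in coinductive logic programming~\cite{GBMSM}. To establish unsolvability, unfold the program finitely often and find that the resulting constraints cannot be met. We call a background \emph{finitary} if the first procedure is complete and \emph{compact} if the second is.

Both can fail. Over finite and infinite trees with a constant $c$ and a unary symbol $s$, consider
\begin{align*}
R&=\lambda x.\ \exists y.\ y=s\,x\wedge R\,y,\\
\Eq&=\lambda x\,y.\ (x=c\wedge y=c)\vee\exists x'y'.\ x=s\,x'\wedge y=s\,y'\wedge \Eq\,x'\,y'.
\end{align*}
The goal $\exists x.\ x=c\wedge R\,x$ is solvable, but it needs all the trees $s^n c$. The goal $\exists x\,y.\ x\neq y\wedge\Eq\,x\,y$ is unsolvable, but each finite unfolding only asks for two distinct trees with a long common prefix.

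We show that any single failure of either procedure, over any background, can be turned into a hardness proof. Write $\Sat(\A)$ for the set of satisfiable conjunctions of constraints of a background $\A$, and $\Sol(\A)$ for the set of solvable coinductive problems. Throughout, the constraints include the equations, programs have the monotone interpretation, and hardness refers to many-one reductions.

\begin{theorem}[Trichotomy]\label{thm:main}
Every finitary background is compact. Moreover, for every background $\A$:
\begin{enumerate}[label=(\arabic*)]
\item If $\A$ is finitary, then $\Sol(\A)$ is semi-decidable whenever $\Sat(\A)$ is, and decidable whenever $\Sat(\A)$ is.
\item If $\A$ is compact but not finitary, then $\Sol(\A)$ is $\Pi^0_1$-hard. It is $\Pi^0_1$-complete whenever $\Sat(\A)$ is decidable.
\item If $\A$ is not compact, then $\Sol(\A)$ is $\Sigma^1_1$-hard. It is $\Sigma^1_1$-complete whenever $\A$ has a $\Sigma^1_1$ presentation.
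\end{enumerate}
In particular, $\Sol(\A)$ is semi-decidable if and only if $\Sat(\A)$ is semi-decidable and $\A$ is finitary.
\end{theorem}

Thus, if solvability has any complete procedure, the search for a finite solution is one. If unsolvability has any complete procedure, even with a hyperarithmetical oracle, then finite unfolding refutes every unsolvable problem.

\paragraph{Contributions.}
The substance of Theorem~\ref{thm:main} lies in its lower bounds. Such bounds are classical for particular backgrounds that contain the natural numbers~\cite{Bla}. In an arbitrary background there is nothing to count with, and a program may be unable to assert that two individuals differ.

We overcome this in the game between a Prover and a Refuter that evaluates a problem. In a solvable problem with no finite solution, Refuter can force Prover to exhibit many distinct individuals. We let \emph{Refuter} select some of them as the values of a counter machine. Their distinctness is never tested, because a repetition can only help Prover. Next, an unsolvable problem with no finite refutation serves as a clock: Prover can survive for any prescribed time, but not for ever. This supplies an existential quantifier over $\N$.

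We also determine which relations programs define over a non-finitary background, and deduce a model-theoretic criterion for compactness (Section~\ref{sec:systems}). If disequality is a constraint, the finitary backgrounds are the finite ones, and second-order programs suffice for the lower bounds (Section~\ref{sec:neq}). Over trees, the boundary between cases (2) and (3) is topological (Section~\ref{sec:trees}). Finally, the trichotomy fails for first-order programs, and a finitary background need not be equivalent to a finite one (Section~\ref{sec:limits}).

\paragraph{Outline.}
Section~\ref{sec:prelim} defines coinductive HoCHC and its evaluation game. Section~\ref{sec:encoding} contains the two encodings. Section~\ref{sec:solv} proves the trichotomy and its refinements, and Section~\ref{sec:concl} discusses related work. Appendix~\ref{app:game} proves the basic properties of the game.

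\section{Preliminaries}\label{sec:prelim}

\subsection{Higher-order constrained Horn clauses}

\paragraph{Background.}
A \emph{background} $\A$ consists of a first-order structure over a computable signature, with nonempty domain $A$, and a decidable set of first-order formulas called \emph{constraints}. The constraints include $\true$, $\false$ and all equations between terms. They are closed under substituting variables for variables, and we call the results of such substitutions \emph{instances}. If the theory of the structure is (semi-)decidable, then so is $\Sat(\A)$.

A \emph{$\Sigma^1_1$ presentation} of $\A$ is a surjection onto $A$ from a $\Sigma^1_1$ subset of $\N^\N$, under which the constraints are uniformly $\Sigma^1_1$ relations on codes. All complexity classes are lightface.

\paragraph{Syntax.}
Let $\iota$ be the sort of individuals. The \emph{relational sorts} are $\rho::=o\mid\iota\to\rho\mid\rho\to\rho$. \emph{Goal terms} are the simply sorted terms of relational sort built from constraints and variables by $\wedge$, $\vee$, existential quantification over $\iota$, abstraction and application. Every argument of sort $\iota$ is a variable.

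This omits two constructs of~\cite{BOR,Joc} without loss of expressiveness. By monotonicity, an existentially quantified relational variable can be replaced by $\top=\lambda\bar y.\,\true$. An application $G\,N$ to a first-order term can be replaced by $\lambda\bar y.\,\exists x.\ x=N\wedge G\,x\,\bar y$.

A \emph{program} $P$ is a finite set of mutually recursive definitions $R=P(R)$ of relational variables by goal terms. A term \emph{over $P$} is one whose free variables are all defined in $P$, and each $P(R)$ must be such a term. A \emph{problem} is a pair $\prob{P,G}$, where $G$ is a term of sort $o$ over $P$. It is \emph{first-order} if the defined variables take only individuals as arguments, and \emph{second-order} if they may also take relations on individuals.

\paragraph{Semantics.}
The sort $\iota$ denotes $A$ with the discrete order, $o$ denotes $\{0<1\}$, and function sorts denote the monotone functions with the pointwise order. Relational sorts denote complete lattices, whose meets are pointwise. A program induces the monotone operator $T_P(\beta)(R)=\sem{P(R)}(\beta)$ on valuations. A term of sort $o$ over $P$ is \emph{true} if its value at the greatest fixpoint of $T_P$ is $1$.

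\paragraph{Coinductive decision problem.}
The problem $\prob{P,G}$ is \emph{solvable} if $G$ is true~\cite{Joc}.

A problem mentions finitely many constraints. By reading each as a relation symbol applied to its free variables, we can interpret the problem in any structure for these symbols. A nonempty subset $B\subseteq A$ is regarded as such a structure by restricting the relations that the constraints define in $\A$.

Substitute the definitions of $P$ into $G$ for $m$ rounds, replace the remaining defined variables by $\top$, and $\beta$-normalise. The result is the $m$th \emph{approximant} $\theta_m$. It is a sentence built from constraints by $\wedge,\vee,\exists$, and its value in any structure is $\sem{G}(T_P^m(\top))$. By passing to prenex disjunctive form, its truth in $\A$ reduces to $\Sat(\A)$. A problem is \emph{consistent} if all its approximants are true. Solvable problems are consistent. Over a finite structure the lattice of valuations is finite, so the converse holds as well, and solvability is decidable.

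\begin{definition}
A \emph{finite witness} for a problem is a finite nonempty $B\subseteq A$ over which it is solvable. The background $\A$ is \emph{finitary} if every solvable problem has a finite witness. It is \emph{compact} if every consistent problem is solvable.
\end{definition}

\subsection{The evaluation game}

A \emph{position} is a term of sort $o$ over $P$, in which elements of the structure may occur in place of individual variables. Play proceeds according to the shape of the position.
\begin{itemize}
\item At $H\vee H'$ Prover chooses a disjunct, and at $H\wedge H'$ Refuter chooses a conjunct.
\item At $\exists x.H$ Prover \emph{picks} an element $a$, and play moves to $H[a/x]$.
\item From $(\lambda x.H)\,K\,\bar K$ play moves to $H[K/x]\,\bar K$.
\item From $R\,\bar K$ play moves to $P(R)\,\bar K$. This move is an \emph{unfolding}.
\item At a constraint the play ends.
\end{itemize}
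Refuter wins if the play ends in a false constraint. Prover wins all other plays, including the infinite ones. A game that Prover can lose only at a finite stage is determined~\cite{GS}. Adding definitions of new variables does not change the game from an old position, so we combine programs freely.

\begin{lemma}\label{lem:game}
\begin{enumerate}[label=(\alph*)]
\item In any structure, a position is true if and only if Prover has a winning strategy from it.
\item Homomorphisms of structures preserve solvability. In particular, a problem with a finite witness is solvable.
\item If $\prob{P,G}$ is consistent, then for every $m$ Prover has a strategy from $G$ under which no play with at most $m$ unfoldings ends in a false constraint.
\end{enumerate}
\end{lemma}

The proof is a standard logical relations argument, given in Appendix~\ref{app:game}.

\begin{lemma}\label{lem:fincomp}
Every finitary background is compact.
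\end{lemma}

\begin{proof}
Let $\prob{P,G}$ be consistent, with defined variables $\bar R=R_1,\dots,R_k$. Consider the program
\[
W=\lambda\bar X.\ G[\bar X/\bar R]\ \wedge\ W\,\bigl(P(R_1)[\bar X/\bar R]\bigr)\cdots\bigl(P(R_k)[\bar X/\bar R]\bigr).
\]
In any structure, the monotone function $\beta\mapsto\bigwedge_m\sem{G}(T_P^m(\beta))$ is a fixpoint of this definition and lies above every other fixpoint. So the goal $W\,\top\cdots\top$ is solvable in exactly those structures in which $\prob{P,G}$ is consistent. It is therefore solvable in $\A$ and has a finite witness $B$. Now $\prob{P,G}$ is consistent over $B$, hence solvable over $B$, hence solvable in $\A$.
\end{proof}

\section{Encoding arithmetic into HoCHC logic programs}\label{sec:encoding}

We represent numbers by Church numerals. Let $\tau=\iota\to o$ and $\Num=(\tau\to\tau)\to\tau\to\tau$, and put
\[
\num 0=\lambda f\,k.\,k,\qquad \Succ=\lambda u\,f\,k.\,f\,(u\,f\,k),\qquad \num{c+1}=\Succ\,\num c.
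\]
Over a finite domain the numerals have only finitely many meanings. We show that over any non-finitary background a program can test every $\Pi^0_1$ property of numerals. Over any non-compact background it can also quantify over them existentially.

\subsection{Forcing distinct individuals}

The absence of a finite witness is a statement about whole strategies. A program only has access to the individuals picked along one play, so we need the following stronger statement.

\begin{lemma}\label{lem:many}
Suppose that $\prob{P,G}$ has no finite witness. For every $N\geq1$, Refuter has a strategy from $G$ under which, after finitely many moves, either a false constraint is reached or Prover has picked more than $N$ distinct elements.
\end{lemma}

\begin{proof}
Otherwise, by determinacy, Prover has a winning strategy that picks at most $N$ distinct elements in each play. We construct a finite witness from it.

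Define the \emph{type} of a tuple $\bar a$ of length at most $N$ by downward induction on its length. The type records which constraints of the problem hold under which assignments of entries of $\bar a$ to their variables. If $|\bar a|<N$, it also records the set of types of the tuples $\bar a a$ for $a\in A$. There are finitely many types.

Build a finite tree of tuples, with the empty tuple as its root. A node $\bar b$ of length less than $N$ gets one child $\bar b b$ for each type realised by a one-element extension of $\bar b$. Let $B$ be the finite set of entries of these tuples. If $\bar a$ has the type of a node $\bar b$ and $|\bar a|<N$, then every extension $\bar a a$ has the type of a child of $\bar b$.

Prover plays over $B$ while maintaining a play over $A$ that follows her strategy. Let $\bar a$ list the distinct elements picked so far over $A$, in order of first appearance. She maintains a node $\bar b$ of the same type, and picks $b_i$ whenever her strategy picks $a_i$. All other moves are copied between the two plays. The goal contains no elements, so the position over $B$ is always the image of the position over $A$ under $a_i\mapsto b_i$. A final constraint is true over $A$, and hence over $B$. Thus $B$ is a finite witness, a contradiction.
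\end{proof}

\subsection{Instrumenting a program}\label{sec:instr}

We observe the game of a given problem by passing a state through it. Fix fresh variables $\bar s$ of sorts $\bar\sigma$, and translate sorts by
\[
\iota^\dagger=\iota,\qquad o^\dagger=\bar\sigma\to o,\qquad(\sigma\to\rho)^\dagger=\sigma^\dagger\to\rho^\dagger .
\]
Fix two terms $\hE:\iota\to o^\dagger\to o^\dagger$ and $\hU:o^\dagger\to o^\dagger$ over an auxiliary program. The translation of terms keeps elements and local variables, the latter at their translated sorts. It replaces each defined variable $R$ by a new variable $R^\dagger$, commutes with abstraction and application, and satisfies
\[
\varphi^\dagger=\lambda\bar s.\,\varphi,\qquad
(H*H')^\dagger=\lambda\bar s.\ H^\dagger\bar s*H'^\dagger\bar s,\qquad
(\exists x.H)^\dagger=\lambda\bar s.\,\exists x.\ \hE\,x\,H^\dagger\,\bar s,
\]
where $\varphi$ is a constraint and $*\in\{\wedge,\vee\}$. The translated program has the definitions
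\[
R^\dagger=\lambda\bar y.\ \hU\,(P(R)^\dagger\,\bar y),
\]
where $\bar y$ has one variable for each argument of $R$.

The translation commutes with substitution. Consequently, for any values $\bar s$ of the state, the game from $H^\dagger\bar s$ copies the game from $H$ up to forced $\beta$-steps. The same player makes each choice, and the same constraints end the play. There are two exceptions:
\begin{itemize}
\item after Prover picks $a$ at $\exists x.H$, play passes to $\hE\,a\,(H[a/x])^\dagger\,\bar s$;
\item at an unfolding of $R\,\bar K$, play passes to $\hU\,(P(R)\,\bar K)^\dagger\,\bar s$.
\end{itemize}
The terms $\hE$ and $\hU$ can thus resume the copied play with a new state, or abandon it.

\subsection{Counter machines}\label{sec:counter}

\begin{theorem}[Tests]\label{thm:test}
Suppose that $\A$ is not finitary. For every $\Pi^0_1$ set $X\subseteq\N^r$ there is a term $\Test_X:\Num^r\to o$, over some program, such that $\Test_X\,\num{c_1}\cdots\num{c_r}$ is true if and only if $\bar c\in X$.
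\end{theorem}

Fix a deterministic counter machine with $d\ge r$ counters and initial instruction $0$ that halts from $(\bar c,0,\dots,0)$ exactly when $\bar c\notin X$~\cite{Min}. We simulate it on a list $a_0,\dots,a_N$ of individuals, possibly with repetitions. The list is described by the three parameters
\[
z=a_0,\qquad t=a_N,\qquad S=\{(a_j,a_{j+1}):j<N\}.
\]
Abbreviate $\Inc=\lambda k\,x.\ (x=t)\vee\exists y.\ S\,x\,y\wedge k\,y$. For each instruction $\ell$ define $Q_\ell=\lambda z\,t\,S\,x_1\cdots x_d.\,B_\ell$, where $B_\ell$ is as follows.
\begin{itemize}
\item If $\ell$ increments counter $i$ and jumps to $\ell'$, then $B_\ell=\Inc\,(\lambda y.\,Q_{\ell'}\,z\,t\,S\,\bar x[y/x_i])\,x_i$.
\item If $\ell$ jumps to $\ell'$ when counter $i$ is zero, and otherwise decrements it and jumps to $\ell''$, then
\[
B_\ell=(x_i=z\wedge Q_{\ell'}\,z\,t\,S\,\bar x)\ \vee\ \exists y.\ S\,y\,x_i\wedge Q_{\ell''}\,z\,t\,S\,\bar x[y/x_i].
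\]
\item If $\ell$ halts, then $B_\ell=\false$.
\end{itemize}
The following term loads the inputs by repeated increments and starts the machine:
\[
\Run=\lambda\bar u\,z\,t\,S.\ u_1\,\Inc\,\Bigl(\lambda x_1.\ \cdots\ u_r\,\Inc\,\bigl(\lambda x_r.\ Q_0\,z\,t\,S\,x_1\cdots x_r\,z\cdots z\bigr)\,z\ \cdots\Bigr)\,z .
\]

\begin{lemma}\label{lem:run}
Let $z,t,S$ describe $a_0,\dots,a_N$, and let $H=\Run\,\num{c_1}\cdots\num{c_r}\,z\,t\,S$.
\begin{enumerate}[label=(\alph*)]
\item If $\bar c\in X$, then $H$ is true.
\item If $\bar c\notin X$, the $a_j$ are distinct, and all counter values in the halting run are less than $N$, then $H$ is false.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\num c\,\Inc\,k$ is $\beta$-equal to $\Inc^c\,k$, we may treat loading as an initial sequence of increments.

(a) Prover follows the run of the machine, representing the value $j$ by $a_j$. If she has to increment $N$, she chooses the true disjunct $x=t$. In every other step, the side condition on $z$ or $S$ in the branch she chooses is true. She never reaches a halting instruction, so she wins.

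(b) For $j<N$, the constraint $a_j=t$ is false, and $S\,a_j\,y$ holds exactly when $y=a_{j+1}$. Also $a_j=z$ holds exactly when $j=0$, and $S\,y\,a_j$ holds exactly when $j>0$ and $y=a_{j-1}$. By the fixpoint equations, the terms representing successive configurations have the same truth value. The last of them is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $\prob{P,G}$ be solvable without a finite witness. Instrument it with the state $(\bar u,z,t,S)$, with $\hU=\lambda g.\,g$, and with
\[
\hE=\lambda x\,g\,\bar u\,z\,t\,S.\ \ g\,\bar u\,z\,t\,S\ \wedge\ g\,\bar u\,z\,x\,S'\ \wedge\ \Run\,\bar u\,z\,x\,S',
\]
where $S'=\lambda y\,y'.\ S\,y\,y'\vee(y=t\wedge y'=x)$. Whenever Prover picks an element, Refuter therefore has three options: ignore it, append it to the list and continue, or append it and start the machine. Put
\[
\Test_X=\lambda\bar u.\ \exists z.\ G^\dagger\,\bar u\,z\,z\,(\lambda y\,y'.\,\false).
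\]
Prover's first pick creates a one-element list $a_0$. From then on the state always describes a list.

Suppose $\bar c\in X$. Prover picks any $a_0$ and follows a winning strategy for $G$ in the copied play. If Refuter never starts the machine, no false constraint is reached. If he does, she wins by Lemma~\ref{lem:run}(a).

Suppose $\bar c\notin X$, and let $N\geq1$ exceed all counter values in the halting run. In the copied play Refuter follows the strategy of Lemma~\ref{lem:many} for $N$. He appends a picked element exactly when it is not yet in the list, and he starts the machine when he appends for the $N$th time. Unless a false constraint is reached first, this time comes, because among $N+1$ distinct picks at least $N$ differ from $a_0$. He then wins by Lemma~\ref{lem:run}(b).
\end{proof}

\subsection{Unbounded search}

The obvious search loop $L=\lambda k\,u.\ k\,u\vee L\,k\,(\Succ\,u)$ is identically true under the coinductive interpretation, since Prover may postpone her choice for ever. A failure of compactness lets us prevent this.

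\begin{theorem}[Search]\label{thm:search}
Suppose that $\A$ is not compact. There is a term $\Search:(\Num\to o)\to o$, over some program, with the following properties. Let $H:\Num\to o$ be a term over any extension of that program. In the game from $\Search\,H$:
\begin{enumerate}[label=(\alph*)]
\item for each $c$, Prover has a strategy under which every play reaches $H\,\num c$ or is won by her;
\item Refuter has a strategy under which every play reaches a false constraint or some $H\,\num c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\prob{P,G}$ be consistent and unsolvable. Instrument it with the state $(k,u)$, where $k:\Num\to o$ and $u:\Num$, and put
\[
\hE=\lambda x\,g.\,g,\qquad \hU=\lambda g\,k\,u.\ k\,u\vee g\,k\,(\Succ\,u),\qquad \Search=\lambda k.\ G^\dagger\,k\,\num 0 .
\]
The game from $\Search\,H$ copies the game from $G$, except that at the $(c+1)$st unfolding Prover may leave for $H\,\num c$. For (a), she follows the strategy of Lemma~\ref{lem:game}(c) with $m=c$, and leaves at the $(c+1)$st unfolding if it occurs. For (b), Refuter follows a winning strategy for $G$. This reaches a false constraint in finitely many moves unless Prover leaves first.
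\end{proof}

\section{The solvability problem}\label{sec:solv}

\subsection{Computable systems of constraints}\label{sec:systems}

A \emph{system} is a computable sequence $\psi_0,\psi_1,\dots$ of formulas in the variables $x_0,x_1,\dots$, built by $\wedge$ and $\vee$ from instances of a fixed finite set of constraints. A \emph{solution} is an assignment that satisfies all $\psi_m$. A relation $D\subseteq A^r$ is \emph{definable} if $D=\{\bar a: H\,\bar a\text{ is true}\}$ for a term $H:\iota^r\to o$ over some program.

\begin{lemma}\label{lem:system}
From a program $P$ and a term $H:\iota^r\to o$ over $P$ one can compute a system such that $H\,a_0\cdots a_{r-1}$ is true if and only if $a_0,\dots,a_{r-1}$ extends to a solution. If $r=0$ and $\prob{P,H}$ is consistent, the system is finitely satisfiable.
\end{lemma}

\begin{proof}
Expand the game symbolically from $H\,x_0\cdots x_{r-1}$, instantiating the quantifier at each existential node by a variable reserved for that node. This gives a computable tree in which every node has at most two children. For a node $v$, put $\psi^v_0=\true$. Let $\psi^v_{m+1}$ be the constraint at $v$ if $v$ is a leaf, the formula $\psi^{w}_m$ if $v$ has a single child $w$, and $\psi^w_m*\psi^{w'}_m$ if $v$ has connective $*$ and children $w,w'$. Then $\psi^v_{m+1}$ implies $\psi^v_m$. The system consists of the formulas $\psi_m$ at the root.

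Given $a_0,\dots,a_{r-1}$, a strategy for Prover reaches each node by at most one history. It therefore assigns a value to the variable of each existential node it reaches; give the other variables arbitrary values. If the strategy meets no false constraint within $m$ moves, this assignment satisfies $\psi_m$. So a winning strategy gives a solution, and Lemma~\ref{lem:game}(c) gives the last claim.

Conversely, given a solution, Prover picks the assigned values and stays at nodes $v$ where every $\psi^v_m$ holds. At a disjunction one child satisfies its formula for infinitely many $m$, and hence for all $m$. This strategy wins.
\end{proof}

We say that a system is \emph{clausal} if each $\psi_m$ is a disjunction of constraints in $x_0,\dots,x_m$. Any system can effectively be made clausal by passing to conjunctive normal forms, listing the clauses, and inserting copies of $\true$. This preserves both the solutions and finite satisfiability.

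\begin{theorem}[Expressive completeness]\label{thm:expr}
Suppose that $\A$ is not finitary.
\begin{enumerate}[label=(\alph*)]
\item A relation is definable if and only if it is the projection to $x_0,\dots,x_{r-1}$ of the solution set of a system.
\item $\A$ is compact if and only if every finitely satisfiable system has a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:system} gives ``only if'' in (a) and ``if'' in (b). For the converses, take a clausal system over a finite set $\Phi\ni\true$ of constraints, with $\psi_m=\true$ for $m<r$. For $\varphi(y_1,\dots,y_n)\in\Phi$, let $X_\varphi$ be the decidable set of tuples $(m,j_1,\dots,j_n)$ such that $\varphi(x_{j_1},\dots,x_{j_n})$ is a disjunct of $\psi_m$.

Represent values $a_0,\dots,a_{m-1}$ by the term $C_m=\lambda k.\bigvee_{j<m}k\,\num j\,a_j$, of sort $(\Num\to\iota\to o)\to o$. Using Theorem~\ref{thm:test}, put
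\begin{align*}
\Chk&=\lambda u\,C.\ \bigvee_{\varphi\in\Phi}C\,\Bigl(\lambda v_1y_1.\ \cdots\ C\,\bigl(\lambda v_ny_n.\ \varphi(\bar y)\wedge\Test_{X_\varphi}\,u\,\bar v\bigr)\cdots\Bigr),\\
\Lp&=\lambda u\,C.\ \exists x.\ \Chk\,u\,C'\wedge\Lp\,(\Succ\,u)\,C',
\end{align*}
where $C'=\lambda k.\ C\,k\vee k\,u\,x$. Here $\Chk$ is an abbreviation and $\Lp$ is a newly defined variable. Expanding the disjunctions shows that $\Chk\,\num m\,C_{m+1}$ is true exactly when $a_0,\dots,a_m$ satisfy $\psi_m$.

If $\Lp\,\num r\,C_r$ is true, repeated use of the fixpoint equation extends $a_0,\dots,a_{r-1}$ to a solution. If there is such a solution, Prover wins by picking its successive values. This proves (a).

For (b), let $r=0$ and let the system be finitely satisfiable. Fix $m$ and values $a_0,\dots,a_{m-1}$ that satisfy $\psi_0,\dots,\psi_{m-1}$. Let $T$ be the operator of the whole program. Each $T^j(\top)$ lies above the greatest fixpoint, so it satisfies $\Chk\,\num i\,C_{i+1}$ for all $i<m$. By induction on $j\le m$, it satisfies $\Lp\,\num{m-j}\,C_{m-j}$. Taking $j=m$ shows that the goal $\Lp\,\num0\,C_0$ is consistent. If $\A$ is compact, this goal is true, and the system has a solution.
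\end{proof}

\subsection{Proof of the trichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion is Lemma~\ref{lem:fincomp}.

\emph{Upper bounds.} Suppose that $\A$ is finitary and $\Sat(\A)$ is semi-decidable. Given a problem, search for a finite structure for its constraint symbols over which it is solvable, and whose positive diagram belongs to $\Sat(\A)$. The latter condition says that the structure maps homomorphically to $\A$. The search is sound by Lemma~\ref{lem:game}(b), and it succeeds if there is a finite witness. So $\Sol(\A)$ is semi-decidable.

If $\A$ is compact and $\Sat(\A)$ is decidable, then solvability is the $\Pi^0_1$ statement that all approximants are true. Together with Lemma~\ref{lem:fincomp}, this gives the upper bounds in (1) and (2).

By Lemma~\ref{lem:system}, a problem is solvable if and only if some sequence of elements satisfies all $\psi_m$. Given a $\Sigma^1_1$ presentation, this is a $\Sigma^1_1$ statement, because $\Sigma^1_1$ is closed under $\wedge$, $\vee$, number quantifiers and existential function quantifiers~\cite{Rog}.

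\emph{Lower bounds.} If $\A$ is not finitary, choose a $\Pi^0_1$-complete $X\subseteq\N$. The goals $\Test_X\,\num c$ reduce $X$ to $\Sol(\A)$.

Suppose that $\A$ is not compact, and hence not finitary. Let $Y\subseteq\N$ be $\Sigma^1_1$-complete. By Kleene's normal form~\cite{Rog}, there are uniformly computable trees of finite sequences of numbers such that the $e$th tree has an infinite branch exactly when $e\in Y$. Code finite sequences by numbers, with $0$ for the empty sequence. Let $X$ be the decidable set of triples $(e,c,c')$ such that $c'$ is a child of $c$ in the $e$th tree. Define
\[
\Pth=\lambda w\,u.\ \Search\,(\lambda v.\ \Test_X\,w\,u\,v\wedge\Pth\,w\,v).
\]

Let $0=c_0,c_1,\dots$ be a branch of the $e$th tree. From $\Pth\,\num e\,\num{c_i}$, Prover uses Theorem~\ref{thm:search}(a) with $c_{i+1}$. Unless she wins along the way, play reaches
\[
\Test_X\,\num e\,\num{c_i}\,\num{c_{i+1}}\ \wedge\ \Pth\,\num e\,\num{c_{i+1}}.
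\]
She wins the first conjunct by Theorem~\ref{thm:test}, and she repeats the procedure in the second. So $\Pth\,\num e\,\num0$ is true.

Conversely, let $\Pth\,\num e\,\num c$ be true. Then $\Test_X\,\num e\,\num c\,\num{c'}\wedge\Pth\,\num e\,\num{c'}$ is true for some $c'$, for otherwise Theorem~\ref{thm:search}(b) would give Refuter a winning strategy. This $c'$ is a child of $c$. Iterating from $c=0$ gives an infinite branch. The goals $\Pth\,\num e\,\num0$ therefore reduce $Y$ to $\Sol(\A)$.

The final equivalence follows because $\Sat(\A)$ reduces to $\Sol(\A)$ using the empty program, and no $\Pi^0_1$-hard set is semi-decidable.
\end{proof}

In both lower bounds the program is fixed, and only the goal varies.

\subsection{Backgrounds with disequality}\label{sec:neq}

\begin{theorem}\label{thm:neq}
Suppose that $x\ne y$ is a constraint. Then $\A$ is finitary if and only if $A$ is finite. If $A$ is infinite, every problem can be effectively translated into a second-order problem with the same answer. Hence Theorem~\ref{thm:main} also holds for the second-order fragment of $\Sol(\A)$.
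\end{theorem}

\begin{proof}
A finite background is finitary. For the converse, define
\[
\mathit{New}=\lambda F.\ \exists x.\ F\,x\wedge\mathit{New}\,(\lambda y.\,F\,y\wedge y\ne x).
\]
The goal $\mathit{New}\,\top$ is solvable over $B\subseteq A$ exactly when $B$ is infinite.

Let $A$ be infinite. Given a problem, compute a clausal system for it by Lemma~\ref{lem:system}. Consider counter machines with nondeterministic jumps and two further instructions. The first guesses an element of $A$ and stores it at the address held in a counter. The second blocks unless a specified constraint holds of the elements stored at the addresses held in specified counters.

Construct such a machine that works in rounds $m=0,1,\dots$, each of which finishes or blocks after finitely many steps. In round $m$ it stores a guess at address $m$, computes $\psi_m$, chooses a disjunct and tests it. Each address is written once. The machine has an infinite run exactly when the system has a solution.

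Simulate this machine by variables $Q_\ell$ with parameters $z,t,S,F,V,\bar x$. As in Section~\ref{sec:counter}, the parameters $z,t,S$ describe a list $a_0,\dots,a_N$, and $\bar x$ holds the counters. The list is now free of repetitions, $F$ is its complement in $A$, and $V$ relates $a_j$ to the element stored at address $j$.

Each body begins with $\exists t'.\ F\,t'\wedge\cdots$ and appends $t'$ to the list, updating $S$ and $F$ as in $\hE$ and $\mathit{New}$. Prover can always do this, since $A$ is infinite. The list grows at every step, so the overflow disjunct $x=t$ can be omitted from $\Inc$. Zero tests are as before, and nondeterministic jumps are disjunctions. A guess at counter $i$ is a quantifier $\exists y$, followed by replacing $V$ with $\lambda p\,q.\ V\,p\,q\vee(p=x_i\wedge q=y)$. A test of $\varphi$ at counters $i_1,\dots,i_n$ is the conjunct $\exists\bar y.\ \varphi(\bar y)\wedge\bigwedge_jV\,x_{i_j}\,y_j$.

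The goal picks $z$ and calls $Q_0$ with the list consisting of $z$, with $F=\lambda y.\,y\neq z$, with empty $V$, and with all counters at $z$. Refuter can immediately refute a repeated list element or an illegal machine step, and he cannot refute a legal step. So Prover wins exactly when the machine has an infinite run. All parameters are individuals or relations on individuals.
\end{proof}

\begin{example}
Take all first-order formulas as constraints. An $\omega$-saturated structure realises every finitely satisfiable set of formulas in countably many variables. So solvability is $\Pi^0_1$-complete over $(\mathbb Q,<)$ and over the field $\mathbb C$.

It is $\Sigma^1_1$-complete over linear integer arithmetic, linear rational arithmetic and the ordered field $\mathbb R$. In each of them the system $x_1=0$, $x_{j+1}=x_j+1$, $x_j<x_0$ (for $j\ge1$) is finitely satisfiable and has no solution.

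It is also $\Sigma^1_1$-complete over the field of algebraic numbers, since a system can use auxiliary variables to say that $x_0$ is transcendental. This field has the same theory as $\mathbb C$. So the background \emph{theory} alone does not determine the complexity.
\end{example}

\subsection{Maher's theory of trees}\label{sec:trees}

Let $\Sigma$ be a finite ranked alphabet with a constant $c$ and a symbol $f$ of positive arity. Let $\Trees$ be the algebra of finite and infinite $\Sigma$-trees. It is a compact space, in which a basic neighbourhood of a tree fixes its labels up to a finite depth.

A formula is \emph{primitive positive} if it is an existentially quantified conjunction of equations. By K\"onig's lemma, such formulas define closed sets, which are uniformly $\Pi^0_1$. We use two results of Maher~\cite{Mah}: the first-order theory of $\Trees$ is decidable, and every formula is equivalent in $\Trees$ to a Boolean combination of primitive positive formulas. Such a combination can be found by search, so the first-order definable relations are uniformly arithmetical.

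\begin{theorem}\label{thm:trees}
Let $\A$ be any background with structure $\Trees$. If every constraint defines a closed relation, then $\Sol(\A)$ is $\Pi^0_1$-complete. Otherwise it is $\Sigma^1_1$-complete.
\end{theorem}

\begin{proof}
By the preceding remarks, $\Sat(\A)$ is decidable and $\A$ has a $\Sigma^1_1$ presentation. For $R=\lambda x.\,\exists y.\ y=f\,x\cdots x\wedge R\,y$, the goal $\exists x.\ x=c\wedge R\,x$ is solvable and has no finite witness. So $\A$ is not finitary.

If all constraints are closed, each formula of a system defines a closed subset of the compact space $\Trees^\N$. By Theorem~\ref{thm:expr}(b), $\A$ is compact.

Now let $\varphi(\bar x)$ be a constraint that fails at a point $\bar t$ in the closure of the relation it defines. Write $\neg\varphi$ as a disjunction of conjunctions of primitive positive formulas and their negations, and choose a disjunct that holds at $\bar t$. Its negated formulas define open sets, so they all hold on a basic neighbourhood of $\bar t$. That neighbourhood has a primitive positive definition. Conjoining it with the unnegated formulas gives a primitive positive $\chi$ that holds at $\bar t$ and implies $\neg\varphi$. Consider the program and goal
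\begin{align*}
\Eq&=\lambda x\,y.\ \bigvee_{g\in\Sigma}\exists\bar p\,\bar q.\ x=g\,\bar p\wedge y=g\,\bar q\wedge\bigwedge_i\Eq\,p_i\,q_i,\\
G&=\exists\bar x\,\bar y.\ \varphi(\bar x)\wedge\chi(\bar y)\wedge\bigwedge_i\Eq\,x_i\,y_i .
\end{align*}
The $m$th iterate of $\Eq$ from $\top$ is agreement at all depths less than $m$, and its greatest fixpoint is equality. So $G$ is false. Each approximant is true, as we may take $\bar y=\bar t$ and a sufficiently close $\bar x$ satisfying $\varphi$. Thus $\A$ is not compact. In both cases Theorem~\ref{thm:main} applies.
\end{proof}

Jochems's positive instance, which expresses that two HoRS are equivalent, uses only equations. By Theorem~\ref{thm:trees} and~\cite{XS}, the whole equational solvability problem is many-one equivalent to HoRS equivalence. His negative instance uses $x\ne y$, which is not closed because $\Trees$ is infinite and compact. The constraint language needed for both instances therefore has a $\Sigma^1_1$-complete solvability problem.

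His encoding defines the singleton of the tree generated by a $\bot$-free HoRS. We can now say exactly which singletons are definable.

\begin{corollary}
Over $\Trees$ with equations as the only nontrivial constraints, the definable relations are exactly the effectively closed ones. In particular, $\{t\}$ is definable if and only if $t$ is computable.
\end{corollary}

\begin{proof}
The solution set of a system is effectively closed in the effectively compact space $\Trees^\N$, and so are its projections. Conversely, take an effectively closed set. Let $\psi_m$ say that the depth-$m$ prefix of $x_0,\dots,x_{r-1}$ lies in none of the basic neighbourhoods of depth at most $m$ that are enumerated into the complement by stage $m$. This is a finite disjunction of conjunctions of equations $y=g\,\bar y'$, using fresh auxiliary variables. Apply Theorem~\ref{thm:expr}(a). The effectively closed singletons of $\Trees$ are those of the computable trees.
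\end{proof}

The choice among the models of Maher's theory matters too. Suppose that $\Sigma$ has a symbol of arity at least two. A system of equations describing a computable irrational tree is finitely satisfiable among the rational trees, but has no rational solution. So over the rational trees, solvability is $\Sigma^1_1$-complete with equations alone.

\subsection{Limits of the classification}\label{sec:limits}

Theorem~\ref{thm:neq} cannot be lowered from second order to first order.

\begin{proposition}
For every computably enumerable set $W$ there is a background, with an infinite signature, with disequality and with decidable $\Sat(\A)$, over which solvability of first-order problems has the Turing degree of $W$.
\end{proposition}

\begin{proof}
Let $A$ be the disjoint union of linear orders $(A_e,<_e)$ for $e\in\N$. If $e$ enters $W$ at stage $n\ge1$, let $A_e$ have $n$ elements. If $e\notin W$, let it be a copy of $\mathbb Q$. The constraints are $=$, $\ne$ and the $<_e$. Satisfiability of a conjunction with $v$ variables depends only on the numbers $\min(v,|A_e|)$ for the orders it mentions, and these numbers are computable.

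With $R=\lambda x.\,\exists y.\ x<_ey\wedge R\,y$, the goal $\exists x.\,R\,x$ is solvable exactly when $e\notin W$. Conversely, an oracle for $W$ determines the reduct of $\A$ to the constraints of a given problem. This reduct consists of finitely many finite chains, finitely many copies of $\mathbb Q$, and an infinite set with no further structure. Its theory is $\omega$-categorical and decidable uniformly in this description. For a first-order program, the iterates $T_P^m(\top)$ are tuples of first-order definable relations of fixed arities, and there are only finitely many of these. We can therefore compute the iterates until two consecutive ones agree, and then evaluate the goal.
\end{proof}

Without disequality, one might expect a finitary background at least to satisfy the same conjunctions of constraints as some finite structure. This is false.

\begin{proposition}\label{prop:erdos}
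There is a graph $\A$ of infinite chromatic number, with adjacency and equality as constraints, that is finitary and has decidable $\Sol(\A)$. No finite graph satisfies the same conjunctions of constraints.
\end{proposition}

\begin{proof}
Enumerate all problems, let $B_0$ be a single edge, and put $g_{-1}=0$. At stage $i$, decide whether the $i$th problem is solvable over the finite graph $B_i$. If it is, put $v_i=0$. If not, find an approximant that is false in $B_i$, and let $v_i$ be the number of variables in its prenex form. Put $g_i=\max(g_{i-1},i,v_i)$. By Erd\H os's theorem~\cite{Erd}, we can find by search a finite graph of girth greater than $g_i$ and chromatic number greater than $i$. Add it disjointly to $B_i$ to obtain $B_{i+1}$, and let $\A=\bigcup_iB_i$.

Every subgraph of $\A$ with at most $g_i$ vertices maps homomorphically to $B_i$, because its part outside $B_i$ is a forest and so maps to an edge. Hence a prenex existential positive sentence with at most $g_i$ variables has the same truth value in $\A$ and in $B_i$. It follows that the $i$th problem is solvable in $\A$ exactly when it is solvable over $B_i$. So $\A$ is finitary and $\Sol(\A)$ is decidable. A finite graph satisfying the same conjunctions would have no loops and would receive homomorphisms from graphs of unbounded chromatic number, which is impossible.
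\end{proof}

\section{Conclusion and related work}\label{sec:concl}

\paragraph{Semi-decidability of coinductive HoCHC.}
Theorem~\ref{thm:main} answers the question of~\cite{Joc} for every background with equations. For an infinite background with disequality, solvability is never semi-decidable. It is unsolvability that may admit a complete procedure, and for decidable $\Sat(\A)$ it does so exactly in the compact case.

The theorem classifies backgrounds, not syntactic fragments. Without disequality, the order of our hard programs depends on the problem that witnesses the failure of finiteness or compactness. The theorem also does not settle HoRS equivalence at any particular order.

\paragraph{Greatest fixpoints of logic programs.}
Both undecidable cases have classical first-order instances. Blair~\cite{Bla} showed that greatest fixpoints over finite terms can be $\Sigma^1_1$-complete. Over infinite trees with equations, compactness makes the descending iteration converge at $\omega$~\cite{JS,Llo}. Thus hardness over trees is not itself the novelty here. What we add is that no other behaviour is possible below $\Sigma^1_1$-hardness when constraint satisfiability is decidable, together with exact criteria for each case. The passage from countable choice to $\Sigma^1_1$-hardness is familiar from work on unbounded nondeterminism~\cite{AP}.

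\paragraph{Model theory and program schemes.}
The criterion in Theorem~\ref{thm:expr}(b) is a positive, parameter-free relative of recursive saturation~\cite{BS}, whose connection with closure ordinals is treated in~\cite{Bar}. Our systems are coinductive counterparts of Friedman's effective definitional schemes~\cite{Fri}. Simulating counters by sufficiently many distinct elements is an old device in the theory of program schemes~\cite{HKT}, where equality can be tested with both outcomes. Section~\ref{sec:counter} dispenses with the negative outcome. The types in Lemma~\ref{lem:many} are Fra\"iss\'e's, and the construction is close to the finiteness of cores of bounded tree-depth used by Rossman~\cite{Ros}.

\paragraph{Relation to HFL.}
Coinductive HoCHC corresponds to the greatest-fixpoint fragment of higher-order fixpoint logic (HFL) with existential quantifiers and without modalities. The operational reading in Lemma~\ref{lem:game} follows the correspondence between that logic and higher-order programs~\cite{KTW,AKK}. Tsukada~\cite{Tsu} studied the recursion-theoretic complexity of fixpoint logics and extended Horn clauses over arithmetic. Theorems~\ref{thm:test} and~\ref{thm:search} show when an arbitrary background provides arithmetical tests and search.

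\appendix

\section{Correctness of the evaluation game}\label{app:game}

We prove Lemma~\ref{lem:game}. In this appendix, terms are terms over $P$ that may contain elements of the structure.

\paragraph{Part (a).}
Head $\beta$-steps and unfoldings preserve truth. A true conjunction has true conjuncts, and a true disjunction or existential formula has a true successor. From a true position, Prover therefore wins by keeping the position true.

For the converse, define a relation $H\lhd d$ between terms and semantic values of the same sort.
\begin{itemize}
\item At sort $\iota$ it is equality of elements.
\item At sort $o$, we have $H\lhd b$ if $b=1$ or Prover has no winning strategy from $H$.
\item At a function sort, $H\lhd f$ if $H\,K\lhd f(d)$ whenever $K\lhd d$.
\end{itemize}
We need three facts.

\emph{(i) For $H$ of relational sort, $\{d:H\lhd d\}$ is closed under arbitrary meets, including the empty meet $\top$.} This is clear at $o$. It follows at function sorts by induction, because meets are pointwise.

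\emph{(ii) Let $H$ be a $\beta$-redex with contractum $H'$, or let $H=R$ and $H'=P(R)$. Then $H'\lhd d$ implies $H\lhd d$.} Indeed, for any full list of arguments $\bar K$, the only move from $H\,\bar K$ leads to $H'\,\bar K$.

\emph{(iii) Suppose that $R\lhd\beta(R)$ for all defined $R$. If $H$ has further free variables $\bar x$ and $\bar K\lhd\bar d$ componentwise, then $H[\bar K/\bar x]\lhd\sem H(\beta[\bar x\mapsto\bar d])$.} We use induction on $H$. Variables and applications are immediate, and abstractions follow from (ii). Prover wins a constraint only if it is true. She wins a conjunction only if she wins both conjuncts, a disjunction only if she wins one disjunct, and an existential formula only if she wins one instance. The induction hypothesis completes each case.

By (iii) and (ii), if $R\lhd\beta(R)$ for all $R$, then $R\lhd T_P(\beta)(R)$ for all $R$. By (i) and transfinite induction, this property holds throughout the descending iteration of $T_P$ from $\top$, and so at the greatest fixpoint. Applying (iii) once more shows that every position that Prover wins is true.

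\paragraph{Part (b).}
Let $h$ be a homomorphism. Prover maintains a play in its source structure that follows a winning strategy, and picks $h(a)$ whenever that strategy picks $a$. She copies all other moves. Since $h$ preserves true constraints, she wins.

\paragraph{Part (c).}
Form a program with variables $R^j$ for $0\le j\le m$. Put $R^0=\top$, and define $R^{j+1}$ by $P(R)$ with superscript $j$ on every defined variable. The unique fixpoint gives $R^j$ the value $T_P^j(\top)(R)$. By consistency, the goal $G$ with all superscripts $m$ is true, so Prover has a winning strategy from it by (a).

After $i\le m$ unfoldings, every superscript in the position is at least $m-i$. So none of the first $m$ unfoldings concerns a variable $R^0$. Up to the $(m+1)$st unfolding, erasing superscripts therefore turns her strategy into one for the game from $G$, as required. \hfill$\square$

\end{document}
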